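\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Which randomness is regular?\\ The limits of random duality for inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Stojnic's random duality replaces $\alpha_1n$ Gaussian equalities and $\alpha_2n$ Gaussian inequalities in $n$ variables by one constraint of strength $D=\alpha_1+\alpha_2/2$. The theory was asserted to extend to other distributions by Lindeberg's method. We determine how far it extends for i.i.d.\ entries with a fixed law of mean zero and variance one. With equalities alone, it holds for every such law. When $\alpha_2>0$ and $D<1$, it holds for the inequalities $Bx\le0$ if and only if the law is symmetric, and for $Bx\le\one$ if and only if the law is Gaussian. All failures already occur for a linear objective on a ball. For homogeneous constraints and each law, we find the best constants that can replace $D$ in the lower bound (for all objectives) and in the upper bound (for convex ones). The best constants valid for all laws are $\alpha_1/(1-\alpha_2/2)$ and $(\alpha_1+\alpha_2)/(1+\alpha_2/2)$. The proofs rest on a corrected auxiliary program that needs only two moments.

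\vspace*{0.2in}\noindent{\bf Index Terms: Random linear constraints; duality; universality}.

\section{Introduction}

The object of this paper is the program
\begin{eqnarray}
\xi=\inf_x & & f(x)\nonumber\\
\mbox{subject to} & & Ax=a,\quad Bx\le b.\label{eq:main}
\end{eqnarray}
The matrices $A$ and $B$ have $n$ columns and $m_1=\alpha_1n$ and $m_2=\alpha_2n$ rows, where $\alpha_1,\alpha_2$ are fixed and $n\to\infty$. The vectors $a,b$ and the Borel function $f:\R^n\to\R\cup\{+\infty\}$ are deterministic. The value $+\infty$ encodes any further constraints.

For standard normal $A,B$ and zero right-hand sides, Stojnic \cite{Sto} used Gordon's inequality \cite{Gor} to compare (\ref{eq:main}) with
\begin{equation}
\xi_d=\inf\{f(x):\ g^Tx+\sqrt{dn}\,\|x\|\le0\},\label{eq:xid}
\end{equation}
where $g$ is a standard normal vector and $\|\cdot\|$ is the Euclidean norm. Put
$$D=\alpha_1+\alpha_2/2.$$
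For $d<D$, the program (\ref{eq:xid}) gives a lower bound on $\xi$. For $d>D$, it gives an upper bound under strong duality \cite[Lemmas 2 and 4]{Sto}. An inequality thus counts as half an equality. Section 3.1 of \cite{Sto} treats general right-hand sides, and the method developed into the convex Gaussian min-max theorem \cite{TOH}.

The conclusion of \cite{Sto} asserts, without proof, that these results persist for essentially every distribution to which Lindeberg's method applies. This is the meaning of ``regularly random'' in its title. We examine the assertion for i.i.d.\ entries with a fixed \emph{standardized} law $\mu$, that is, one of mean zero and variance one. Every such law satisfies Lindeberg's condition. Call $\mu$ \emph{regular} for a family of constraints if the Gaussian lower bound persists for all $f$ and the Gaussian upper bound persists for all convex $f$. We prove the following, with $\alpha_2>0$ and $D<1$ in the last two rows.
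\begin{center}
\begin{tabular}{||l|l||}\hline\hline
constraints & regular standardized laws\\ \hline\hline
$Ax=a$ & all\\ \hline
$Ax=0,\ Bx\le0$ & exactly the symmetric ones\\ \hline
$Ax=0,\ Bx\le\one$ & only the Gaussian\\ \hline\hline
\end{tabular}
\end{center}
For the second row we also find, for each $\mu$, the optimal constants $D_-$ and $D_+$ that replace $D$ in the two bounds. Every asymmetric law has $D_-<D<D_+$, however many moments it shares with the Gaussian. The extreme values over all $\mu$ are $\alpha_1/(1-\alpha_2/2)$ and $(\alpha_1+\alpha_2)/(1+\alpha_2/2)$. In particular, without equalities no $d>0$ gives a lower bound that is valid for all laws.

The closest earlier work is that of Oymak and Tropp \cite{OT}. They proved universality for the event that $\ker A$ meets a convex cone, for independent symmetric entries with more than four moments. They also observed numerically that an $\ell_1$ functional is not universal on a ball around a coordinate vector. We borrow their device of dissecting an index set according to its large coordinates, and their use of the dual problem for the upper bound. The universality theorems of Han and Shen \cite{HS} and Montanari and Saeed \cite{MS} require delocalized vectors or asymptotically normal projections. Sparse vectors are a known obstruction in one-bit compressed sensing \cite{ALPV}, and linear programs with non-Gaussian constraints are studied in \cite{Tik,BOT,AVZ}. To our knowledge, the classification for inequalities and the optimal constants are new.

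Section \ref{sec:dual} builds a random duality that is valid for every standardized law. Section \ref{sec:lin} evaluates it for linear objectives. Section \ref{sec:reg} derives the optimal constants and the table above, and Section \ref{sec:conc} says what remains open.

\section{Linearly constrained programs with non-Gaussian entries}\label{sec:dual}

Let $\omega,\omega_1,\omega_2,\dots$ have law $\mu$, let $\gamma$ be standard normal, and let $g,h$ be standard normal vectors, all independent. In this section, error terms may depend on $\mu,\alpha_1,\alpha_2$ and a fixed $\epsilon>0$, and are uniform in everything else. We write ``w.h.p.''\ for probability $1-o(1)$. For a bounded set $X$, put $F_X(v)=\sup_{x\in X}x^Tv$ and $w(X)=EF_X(g)$.

Let $m=m_1+m_2$. Stack $A,B$ into an $m\times n$ matrix $G$, and $a,b$ into a vector $r$. The columns of $G$ indexed by $J$ form $G_J$. Let $\Pi$ be the projection onto the cone $\Lambda=\R^{m_1}\times[0,\infty)^{m_2}$, so that $x$ is feasible exactly when $\Pi(Gx-r)=0$. The correct substitute for $\sqrt{Dn}\,\|x\|$ is the root mean square violation $N(x)$, given by
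\begin{equation}
N(x)^2=E\|\Pi(Gx-r)\|^2=m_1\|x\|^2+\|a\|^2+\sum_{i=1}^{m_2}E\Big(\sum_jx_j\omega_j-b_i\Big)_+^2.\label{eq:N}
\end{equation}
We will bound $\xi$ from below and from above by
\begin{align}
\xi^{(l)}&=\inf\{f(x):\ g^Tx+N(x)\le\epsilon\sqrt n\,(\|x\|+\|r\|_\infty)\},\label{eq:xil}\\
\xi^{(u)}&=\inf\{f(x):\ g^Tx+N(x)\le-\epsilon\sqrt n\,(\|x\|+\|r\|_\infty)\}.\label{eq:xiu}
\end{align}

Fix a level $t$. If $\{f<t\}$ is empty, or if $r=0$ and $f(0)<t$, the events $\{\xi<t\}$, $\{\xi^{(l)}<t\}$ and $\{\xi^{(u)}<t\}$ coincide. We exclude these cases and homogenize. Let $\bar r=r/\|r\|_\infty$, with $\bar r=0$ if $r=0$, and put
$$
S=\Big\{\frac{(x,\|r\|_\infty)}{\|x\|+\|r\|_\infty}:\ f(x)<t\Big\},\qquad N(x,\tau)=\big(E\|\Pi(Gx-\tau\bar r)\|^2\big)^{1/2}.
$$
The function $N(x,\tau)$ is convex, positively homogeneous and $\sqrt m$-Lipschitz. For a nonempty set $K$ of points $(x,\tau)$ with $\tau\ge0$ and $\|x\|+\tau\le1$, define
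$$
\Phi_K(g)=\sup_{(x,\tau)\in K}\big(g^Tx-N(x,\tau)\big),\qquad\Delta(K)=E\Phi_K(g).
$$
Since $\Phi_K$ is $1$-Lipschitz, it has Gaussian concentration around $\Delta(K)$. Also,
\begin{equation}
\{\Phi_S(-g)>-\epsilon\sqrt n\}\subset\{\xi^{(l)}<t\},\qquad\{\xi^{(u)}<t\}\subset\{\Phi_S(-g)\ge\epsilon\sqrt n\}.\label{eq:events}
\end{equation}

Call an entry of a vector \emph{large} if its absolute value exceeds $n^{-0.45}$, and call a vector \emph{flat} if it has no large entry. A vector in the unit ball has at most $n^{0.9}$ large entries. Let $\omega^0$ be the standardization of $\omega1_{\{|\omega|\le\log n\}}$. Then $|\omega^0|\le3\log n$ for large $n$, and $\eta=E(\omega-\omega^0)^2\to0$. Apply this truncation to each entry of $G$ to get $G^0$, and put
$$H=G-G^0,\qquad M=\min(\eta^{-1/4},\log n)\to\infty.$$
We use four facts. The standard inequalities behind them can be found in \cite{BLM}.

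\medskip\noindent{\bf (F1)} W.h.p., $G^0$ has operator norm $O(\sqrt n\log n)$, and
$$\sup_{\|x\|\le1}\|Hx\|_1+\sup_{\|u\|\le1}\|H^Tu\|_1=o(n/M).$$
The first claim is the usual net bound for bounded entries. For the second, symmetrization and contraction give $E\sup_x\|Hx\|_1\le m\sqrt\eta+2\sqrt{mn\eta}$, and similarly for $H^T$. Now use $M\sqrt\eta\to0$ and Markov's inequality.

\medskip\noindent{\bf (F2)} The squares of the variables $\sum_jx_j\omega_j^0+s\gamma$, with $\|x\|\le1$ and $0\le s\le1$, are uniformly integrable, uniformly in large $n$. Indeed, splitting each summand at a fixed high level writes such a variable as a sub-Gaussian part plus a part of small variance.

\medskip\noindent{\bf (F3)} If $\|x\|\le1$, $\tau\ge0$, $x_{J^c}$ is flat and $s=\|x_{J^c}\|$, then
$$N(x,\tau)=\big(E\|\Pi(G_Jx_J+sh-\tau\bar r)\|^2\big)^{1/2}+o(\sqrt n).$$
The same holds with $G_J^0$ in place of $G_J$. To see this, note that by Lindeberg's central limit theorem and equality of variances, $\sum_{j\notin J}x_j\omega_j$ can be coupled with $s\gamma$ at $L^2$ distance $o(1)$. Use this coupling in each row, together with $\eta\to0$.

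\medskip\noindent{\bf (F4)} A convex $1$-Lipschitz function of the entries of $G^0$ is within $n^{0.47}$ of its mean, except with probability at most $\exp(-n^{0.93})$. This is Talagrand's convex concentration inequality.

\subsection{Lower-bounding strategy}\label{sec:lower}

Lindeberg's replacement method (see \cite{Cha,OT}) does work on flat vectors. We need a version with a failure probability small enough for a union bound.

\begin{lemma}\label{lem:flat}
Let $W$ be a $p\times q$ matrix, $p,q=O(n)$, with independent standardized entries bounded by $3\log n$. Let $X\subset\R^q$ and $Y\subset\R^p$ be nonempty sets of flat vectors of norm at most $1$. Let $\psi(x,y)=y^Tv+x^Tz$, where $v,z$ are deterministic and have norm at most $n$. For large $n$, except with probability at most $\exp(-n^{0.94}/4)$,
$$
\inf_{x\in X}\sup_{y\in Y}\big(y^TWx+\psi(x,y)\big)\ge E\inf_{x\in X}\sup_{y\in Y}\big(\|x\|h^Ty+\|y\|g^Tx+\psi(x,y)\big)-2n^{0.47}.
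$$
\end{lemma}

\begin{proof}
Replace $X,Y$ by $n^{-2}$-nets of size $\exp(O(n\log n))$ contained in them. This changes both sides by $o(1)$. Put $\beta=n^{0.55}$, $\lambda=n^{0.47}$ and
$$V(W)=-\frac1\beta\log\sum_x\Big(\sum_ye^{\beta(y^TWx+\psi(x,y))}\Big)^{-1}.$$
This differs from the min-max by $O(n^{0.45}\log n)$ and is $1$-Lipschitz in the Frobenius norm. Since $|x_jy_i|\le n^{-0.9}$, its $k$th derivative in a single entry is $O(\beta^{k-1}n^{-0.9k})$ for $k\le3$. Hence the third derivative of $e^{-\lambda V}$ in that entry is $O(\lambda n^{-1.6})e^{-\lambda V}$. Moving the entry by $\delta$ changes $e^{-\lambda V}$ by a factor of at most $\exp(n^{-0.43}|\delta|)$.

Expand to second order around the value $0$ of the entry. The first two moments match those of a standard normal, and the third absolute moment is $O(\log n)$. So replacing the entry by a standard normal changes $Ee^{-\lambda V}$ by a factor $1+O(\lambda n^{-1.6}\log n)$. Let $\Gamma$ be a standard normal matrix. After all $O(n^2)$ replacements, Gaussian concentration gives
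$$Ee^{-\lambda V(W)}\le\exp\big(-\lambda EV(\Gamma)+\lambda^2/2+O(\lambda n^{0.4}\log n)\big).$$
By Markov's inequality, $V(W)\ge EV(\Gamma)-\lambda$ except with probability $e^{-\lambda^2/4}$. Finally, Gordon's inequality \cite{Gor,TOH} states that
$$E\min_x\max_y\big(y^T\Gamma x+\|x\|\|y\|\gamma+\psi\big)\ge E\min_x\max_y\big(\|x\|h^Ty+\|y\|g^Tx+\psi\big).$$
Deleting the term with $\gamma$ costs at most $1$.
\end{proof}

We now show that $P(\xi<t)\le P(\xi^{(l)}<t)+o(1)$. If $\Delta(S)>-\epsilon\sqrt n/2$, then $\xi^{(l)}<t$ w.h.p.\ by (\ref{eq:events}). So assume $\Delta(S)\le-\epsilon\sqrt n/2$. We will certify that no point of $S$ is feasible, using multipliers from
$$U=\{u\in\Lambda:\ \|u\|\le1,\ \|u\|_\infty\le M/\sqrt n\}.$$

Divide $S$ into cells. A cell fixes the set $J$ of large entries of $x$. It also fixes, to within $1/n$, each of these entries, the norm $\|x_{J^c}\|$, and $\tau$. There are $\exp(O(n^{0.9}\log n))$ cells. In a given cell choose a point $(x^\circ,\tau^\circ)$, and put
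$$
s=\|x^\circ_{J^c}\|,\qquad v=G_J^0x_J^\circ-\tau^\circ\bar r,\qquad\zeta=v+sh,\qquad N_0=(E\|\Pi\zeta\|^2)^{1/2}.
$$
Let $X$ be the set of flat parts $x_{J^c}$ of points of the cell. By (F3), $N(x,\tau)=N_0+o(\sqrt n)$ on the cell. The term $g_J^Tx_J^\circ$ has mean zero, so
\begin{equation}
w(X)-N_0\le\Delta(S)+o(\sqrt n).\label{eq:cell}
\end{equation}
On the event in (F1), for all points of all cells and all $u\in U$,
\begin{equation}
u^T(Gx-\tau\bar r)=u^T(G^0_{J^c}x_{J^c}+v)+o(\sqrt n).\label{eq:trunc}
\end{equation}

Condition on $G_J^0$ and apply Lemma \ref{lem:flat} with $Y=U$. This is allowed because $\|v\|=O(n^{0.95}\log n)$ always. We have $\|u\|g^Tx\ge-F_X(-g)_+$ and $EF_X(-g)_+\le w(X)+1$. Therefore
\begin{equation}
\inf_{x\in X}\sup_{u\in U}u^T(G^0_{J^c}x+v)\ge E_hF_U(\zeta)-w(X)-o(\sqrt n)\ge EF_U(\zeta)-w(X)-o(\sqrt n),\label{eq:lowcell}
\end{equation}
where the second step is (F4). The failure probabilities are small enough that w.h.p.\ (\ref{eq:lowcell}) holds for all cells at once.

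To estimate $EF_U(\zeta)$, let $\bar\zeta$ be $\zeta$ with each entry clipped to $[-\sqrt M,\sqrt M]$. The vector
$$u=\Pi\bar\zeta\big/\max\big(\|\Pi\bar\zeta\|,\sqrt{n/M}\big)$$
lies in $U$, and $u^T\zeta\ge\|\Pi\bar\zeta\|-\sqrt{n/M}$. The variable $\|\Pi\bar\zeta\|^2$ is a sum of $m$ independent terms bounded by $M$, so its standard deviation is $o(n)$. By (F2) its mean is $N_0^2+o(n)$. Thus $EF_U(\zeta)\ge N_0-o(\sqrt n)$.

Combining this with (\ref{eq:cell})--(\ref{eq:lowcell}), w.h.p.
$$F_U(Gx-\tau\bar r)\ge\epsilon\sqrt n/2-o(\sqrt n)>0\qquad\mbox{for all }(x,\tau)\in S.$$
A feasible point would give the value $0$. Hence $\xi\ge t$ w.h.p., and we have proved the following.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $A,B$ have i.i.d.\ entries with a fixed standardized law, and fix $\alpha_1,\alpha_2$ and $\epsilon>0$. Uniformly in $a,b,t$ and the Borel function $f$,
$$P(\xi<t)\le P(\xi^{(l)}<t)+o(1).$$
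\end{lemma}

\subsection{Upper-bounding strategy}

Let $f$ be convex. We show that $P(\xi<t)\ge P(\xi^{(u)}<t)-o(1)$. By (\ref{eq:events}) we may assume $\Delta(S)\ge\epsilon\sqrt n/2$. Let $K$ be the closed convex hull of $S$.

If $\xi\ge t$, the convex set $\{Gx-r:f(x)<t\}$ misses the cone $\{0\}^{m_1}\times(-\infty,0]^{m_2}$. Separating the two gives a unit vector $u\in\Lambda$ with $u^T(Gx-\tau\bar r)\ge0$ on $S$, and hence on $K$. So it suffices to prove that w.h.p.
\begin{equation}
\inf_{u\in\Lambda,\ \|u\|=1}\ \sup_{(x,\tau)\in K}\ -u^T(Gx-\tau\bar r)>0.\label{eq:goal}
\end{equation}

\medskip\noindent\emph{Step 1: restricting $K$ to a small cube.} The function $\Psi(y)=E\Phi_K(g+y)$ is convex and $1$-Lipschitz. Let $\bar x$ be a subgradient of $\Psi$ at $0$, so that $\|\bar x\|\le1$, and put
$$K'=\{(x,\tau)\in K:\ \|x-\bar x\|_\infty\le M/\sqrt n\}.$$
Since $K$ is compact and convex and $N$ is convex, the minimax theorem gives
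\begin{equation}
\Phi_{K'}(g)=\inf_y\Big(\Phi_K(g+y)-\bar x^Ty+\frac M{\sqrt n}\|y\|_1\Big).\label{eq:cube}
\end{equation}
Both sides are $-\infty$ if $K'$ is empty.

Consider the ball $\|y\|_1\le nM^{-1/2}$. Round each entry of $y$ towards zero to a multiple of $M^{-1/4}$. This moves $y$ by $o(\sqrt n)$. The rounded points correspond to integer vectors of $\ell_1$ norm at most $nM^{-1/4}$, so there are $e^{o(n)}$ of them. By Gaussian concentration, w.h.p.\ $|\Phi_K(g+y)-\Psi(y)|=o(\sqrt n)$ on the whole ball.

On this event, the convex function of $y$ in (\ref{eq:cube}) is at least $\Psi(0)+M\|y\|_1/\sqrt n-o(\sqrt n)$ on the ball. It is therefore larger on the boundary than at $0$, and its infimum is attained inside. So w.h.p.\ $\Phi_{K'}(g)\ge\Psi(0)-o(\sqrt n)$. It follows that $K'$ is nonempty and $\Delta(K')\ge\epsilon\sqrt n/2-o(\sqrt n)$.

\medskip\noindent\emph{Step 2: freezing the large entries of $x$.} Let $J=\{j:|\bar x_j|>n^{-0.45}/2\}$. On $K'$, the vector $x_{J^c}$ is flat and $\|x_J-\bar x_J\|\le2Mn^{-0.05}$. Divide $K'$ into $O(n^2)$ cells, on each of which $\|x_{J^c}\|$ and $\tau$ are within $1/n$ of constants $s,\tau^\circ\in[0,1]$. By Gaussian concentration, some cell $K''$ has $\Delta(K'')\ge\Delta(K')-O(\sqrt{\log n})$. Let $Y$ be the set of vectors $x_{J^c}$ from this cell, and put
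$$v=G_J^0\bar x_J-\tau^\circ\bar r,\qquad N_0=(E\|\Pi(v+sh)\|^2)^{1/2}\le\sqrt{3m}.$$
By (F3), $\Delta(K'')=w(Y)-N_0+o(\sqrt n)$. So for large $n$,
\begin{equation}
w(Y)\ge N_0+\epsilon\sqrt n/3.\label{eq:wY}
\end{equation}

W.h.p., (\ref{eq:trunc}) now holds on $K''$ for \emph{every} unit vector $u$. Indeed, $E\|H\bar x\|^2\le m\eta$, while (F1) controls $u^TH(x-\bar x)$ and $G_J^0(x_J-\bar x_J)$. Moreover, by (F4) and (F2) respectively, w.h.p.
\begin{equation}
E_h\|\Pi(v+sh)\|\le N_0+o(\sqrt n),\qquad\max_{|I|\le n^{0.9}}\|v_I\|=o(\sqrt n).\label{eq:v}
\end{equation}
Condition on a value of $G_J^0$ that satisfies (\ref{eq:v}), and put $W=-(G^0_{J^c})^T$.

\medskip\noindent\emph{Step 3: dissecting the multipliers.} Divide the unit vectors of $\Lambda$ into cells as in Section \ref{sec:lower}. In a given cell, let $I$ be the set of large entries and let $u^\circ$ be a representative. Put
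$$\sigma=\|u^\circ_{I^c}\|,\qquad\chi=W_Iu_I^\circ+\sigma g.$$
By (\ref{eq:trunc}) and (\ref{eq:v}), for $u$ in the cell the supremum in (\ref{eq:goal}) is at least
$$\sup_{y\in Y}\big(y^TW_{I^c}u_{I^c}+y^TW_Iu_I^\circ-u_{I^c}^Tv_{I^c}\big)-o(\sqrt n).$$
Apply Lemma \ref{lem:flat} conditionally on $W_I$, with the names $g$ and $h$ exchanged. The vector $u_{I^c}$, extended by zeros, lies in $\Lambda$. Hence $u_{I^c}^T(v-sh)_{I^c}\le\|u_{I^c}\|\,\|\Pi(v-sh)\|$. Use (\ref{eq:v}) for this term and (F4) for $E_gF_Y(\chi)$. A union bound shows that w.h.p., in every cell, the supremum in (\ref{eq:goal}) is at least
\begin{equation}
EF_Y(\chi)-\sigma N_0-o(\sqrt n).\label{eq:upcell}
\end{equation}

\medskip\noindent\emph{Step 4: positivity.} Jensen's inequality gives $EF_Y(\chi)\ge\sigma w(Y)$. This is too weak when $\sigma$ is small, so we need a second bound.

The entries of $\chi$ are independent and standardized. By (F2), $E(\chi_j)_+=E(-\chi_j)_+\ge c_0$ for a constant $c_0>0$. If $Z$ is centered and $|Z|\le c_0$, then
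$$E(\pm Z-y)_+\le(c_0-y)_+\le E(\pm\chi_j-y)_+\qquad\mbox{for all }y\ge0.$$
So $Z$ is dominated by $\chi_j$ in the convex order. Let $\bar g$ be $g$ clipped entrywise to $[-L,L]$, with the constant $L$ chosen so that $E\|g-\bar g\|\le\epsilon\sqrt n/6$. Applying the convex order one entry at a time, and then (\ref{eq:wY}), we get
$$EF_Y(\chi)\ge\frac{c_0}LEF_Y(\bar g)\ge c_1\sqrt n,\qquad c_1=\frac{c_0\epsilon}{6L}.$$
Thus (\ref{eq:upcell}) is at least
$$\max\big(\sigma\epsilon\sqrt n/3,\ c_1\sqrt n-\sigma\sqrt{3m}\big)-o(\sqrt n).$$
For large $n$ this is positive, uniformly in $\sigma\in[0,1]$. This proves (\ref{eq:goal}), and with it the next lemma.

\begin{lemma}[Upper bound]\label{lem:upper}
In the setting of Lemma \ref{lem:lower}, uniformly in $a,b,t$ and the convex Borel function $f$,
$$P(\xi<t)\ge P(\xi^{(u)}<t)-o(1).$$
\end{lemma}

\section{An example: linear $f(x)$ on the unit ball}\label{sec:lin}

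Assume $\alpha_2>0$ and $D<1$. Fix $\kappa\ge0$, an integer $k$ and a unit vector $c\in\R^k$, none depending on $n$. Consider
\begin{equation}
\xi(c,\kappa)=\min\Big\{\sum_{j\le k}c_jx_j:\ Ax=0,\ Bx\le\kappa\one,\ \|x\|\le1\Big\}.\label{eq:lin}
\end{equation}
For $\kappa=0$ this is, up to a factor $\sqrt n$, a case of \cite[Lemma 6]{Sto}. For $z\in\R^k$ and $s\ge0$, put
$$\nu(z,s)=\Big(\alpha_1(\|z\|^2+s^2)+\alpha_2E\big(\textstyle\sum_jz_j\omega_j+s\gamma-\kappa\big)_+^2\Big)^{1/2}.$$
This function is convex. The triangle inequality in $L^2$ gives
\begin{equation}
\nu(z,s+s')\le\nu(z,s)+\sqrt D\,s'\qquad(s'\ge0).\label{eq:raise}
\end{equation}
Let $Q$ be the compact convex set of $(z,s)$ with $s\ge0$, $\|z\|^2+s^2\le1$ and $\nu(z,s)\le s$. By (\ref{eq:raise}), a point of $Q$ stays in $Q$ when $s$ is raised to $\sqrt{1-\|z\|^2}$. So the projection of $Q$ onto $z$ is the compact convex set
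\begin{equation}
P_{k,\kappa}=\{z\in\R^k:\ \|z\|\le1,\ \alpha_1+\alpha_2\theta_\kappa(z)\le1-\|z\|^2\},\label{eq:P}
\end{equation}
where
$$\theta_\kappa(z)=E\Big(\sum_jz_j\omega_j+\sqrt{1-\|z\|^2}\,\gamma-\kappa\Big)_+^2.$$

We now evaluate the two auxiliary programs. W.h.p.,
\begin{equation}
\|g\|=\sqrt n+o(\sqrt n),\qquad\|g\|_\infty\le\log n.\label{eq:g}
\end{equation}
On this event, any $O(n^{0.9})$ entries of a vector $x$ in the unit ball contribute $o(\sqrt n)$ to $g^Tx$.

Let $x$ in the unit ball be feasible in (\ref{eq:xil}). Let $z$ consist of its first $k$ entries, and let $s$ be the norm of the flat part of the remaining entries. Then $-g^Tx\le(s+o(1))\sqrt n$. By Jensen's inequality, setting the remaining large entries to zero does not increase $N$. So (F3) gives $N(x)\ge(\nu(z,s)-o(1))\sqrt n$, and therefore $\nu(z,s)\le s+\epsilon(1+\kappa)+o(1)$. By compactness, for each $\delta>0$ and small enough $\epsilon$, w.h.p.\ $\xi^{(l)}\ge\min_Qc^Tz-\delta$.

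Conversely, take $(z,s)\in Q$ with $\nu(z,s)<s$. Such points are dense in $Q$, because $\nu(0,1)\le\sqrt D<1$. Let $g'$ consist of the last $n-k$ entries of $g$, and put $x=(z,-sg'/\|g'\|)$. By (F3),
$$g^Tx+N(x)=(\nu(z,s)-s+o(1))\sqrt n.$$
So $x$ is feasible in (\ref{eq:xiu}) for small $\epsilon$. Hence w.h.p.\ $\xi^{(u)}\le\min_Qc^Tz+\delta$ for small enough $\epsilon$. Lemmas \ref{lem:lower} and \ref{lem:upper} now give the following.

\begin{lemma}\label{lem:lin}
Let $\mu$ be standardized, $\alpha_2>0$ and $D<1$. For fixed $\kappa\ge0$ and a fixed unit vector $c\in\R^k$,
$$\xi(c,\kappa)\to\min_{z\in P_{k,\kappa}}c^Tz\qquad\mbox{in probability}.$$
For Gaussian $\mu$, the set $P_{k,\kappa}$ is the ball of radius $\sqrt{1-D_\kappa}$, where $D_\kappa=\alpha_1+\alpha_2E(\gamma-\kappa)_+^2$.
\end{lemma}

\subsection{Numerical example}

Let $\omega+1$ be exponential with mean $1$, and let $\alpha_1=\kappa=0$. The expectation $E(\omega+1+y)_+^2$ equals $y^2+2y+2$ for $y\ge0$ and $2e^y$ for $y<0$. Averaging over $y=\gamma-1$ gives
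$$\theta_0(1/\sqrt2)=P(\gamma>1)+\frac{e^{-1/2}}2\Big(1+\frac1{\sqrt{2\pi}}\Big)\approx0.5829.$$
Also $\theta_0(-1/\sqrt2)=1-\theta_0(1/\sqrt2)$. When $\alpha_2=1/(2\theta_0(\pm1/\sqrt2))$, the point $\pm1/\sqrt2$ is an endpoint of $P_{1,0}$. Table \ref{tab:exp} shows the resulting limits. The Gaussian formula errs in both directions.

\begin{table}[h]
\caption{Limits of (\ref{eq:lin}) computed from Lemma \ref{lem:lin}; $\alpha_1=\kappa=0$}\vspace{.1in}
\centering
\begin{tabular}{||c|c|c|c||}\hline\hline
objective & $\alpha_2$ & centered exponential entries & Gaussian entries\\ \hline\hline
$-x_1$ & $0.8578$ & $-0.7071$ & $-0.7557$\\ \hline
$x_1$ & $1.1988$ & $-0.7071$ & $-0.6329$\\ \hline\hline
\end{tabular}
\label{tab:exp}
\end{table}

\section{Regular laws}\label{sec:reg}

We call $\mu$ \emph{regular} for given right-hand sides if, for every $\epsilon>0$, Lemmas \ref{lem:lower} and \ref{lem:upper} remain true when $N$ is computed from the standard normal law instead of $\mu$. For $r=0$ the auxiliary programs are then those of \cite{Sto}, namely (\ref{eq:xid}) with $\sqrt d=\sqrt D\mp\epsilon$. If $m_2=0$, formula (\ref{eq:N}) does not involve $\mu$, so every standardized law is regular. In the two subsections below we assume $\alpha_2>0$ and $D<1$.

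We will repeatedly \emph{pad} a vector $z$ to a squared norm $\rho\in[\|z\|^2,1]$. This means appending $\ell$ equal entries so that the new vector $z'$ has $\|z'\|^2=\rho$. By the central limit theorem and equality of variances,
\begin{equation}
\theta_\kappa(z')\to\theta_\kappa(z)\qquad\mbox{as }\ell\to\infty.\label{eq:pad}
\end{equation}

\subsection{Homogeneous inequality constraints}

Let $r=0$ and $\kappa=0$. With $k$ ranging over all positive integers, define
\begin{equation}
D_-=1-\sup\{\|z\|^2:\ z\in P_{k,0}\},\qquad D_+=1-\inf\{\|z\|^2:\ z\in\R^k\setminus P_{k,0}\}.\label{eq:Dpm}
\end{equation}

\medskip\noindent\emph{These constants are valid.} Let $\|z\|^2+s^2=1$, so that $\nu(z,s)^2=\alpha_1+\alpha_2\theta_0(z)$. We claim that
\begin{equation}
\nu(z,s)\le s\ \Rightarrow\ \nu(z,s)^2\ge D_-,\qquad\qquad s^2>D_+\ \Rightarrow\ \nu(z,s)^2\le D_+.\label{eq:two}
\end{equation}
The first implication is immediate if $\nu(z,s)=s$. If $\nu(z,s)<s$, pad $z$ to any $\rho\in[\|z\|^2,1-\nu(z,s)^2)$. For large $\ell$ the result lies in $P_{k+\ell,0}$, so $\rho\le1-D_-$. For the second implication, pad $z$ to any $\rho\in[\|z\|^2,1-D_+)$. The result always lies in $P_{k+\ell,0}$, so $\nu(z,s)^2\le1-\rho$. Letting $\rho$ increase proves both.

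Work on the event (\ref{eq:g}). Let $x$ be a unit vector, let $z$ consist of its large entries, and let $s$ be the norm of the rest. Then
$$-g^Tx\le(s+o(1))\sqrt n,\qquad N(x)=(\nu(z,s)+o(1))\sqrt n.$$
If $x$ is feasible in (\ref{eq:xil}), then $\nu(z,s)\le s+2\epsilon$. Raise $s$ by $2\epsilon/(1-\sqrt D)$ and rescale to the unit sphere. By (\ref{eq:raise}), (\ref{eq:two}) and the homogeneity of $\nu$,
$$\nu(z,s)\ge\sqrt{D_-}-2\epsilon/(1-\sqrt D).$$
Given $d<D_-$, the vector $x$ is therefore feasible in (\ref{eq:xid}) once $\epsilon$ is small. Both feasible sets are cones, so $\xi_d\le\xi^{(l)}$.

If instead $x$ is feasible in (\ref{eq:xid}) with $d>D_+$, then $s\ge\sqrt d-o(1)$. By (\ref{eq:two}), $N(x)\le(\sqrt{D_+}+o(1))\sqrt n$. So $x$ is feasible in (\ref{eq:xiu}) for small $\epsilon$, and $\xi^{(u)}\le\xi_d$.

\medskip\noindent\emph{They cannot be improved.} For the objective in (\ref{eq:lin}), the vector $g$ is asymptotically orthogonal to $c$. Hence $\xi_d\to-\sqrt{(1-d)_+}$.

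If $d>D_-$, some $z\in P_{k,0}$ has $\|z\|^2>(1-d)_+$. With $c=-z/\|z\|$, Lemma \ref{lem:lin} gives $\lim\xi<\lim\xi_d$. If $d<D_+$, some $z\notin P_{k,0}$ has $\|z\|^2<1-d$. Separating $z$ from $P_{k,0}$ gives a unit vector $c$ with $\lim\xi>c^Tz>-\sqrt{1-d}=\lim\xi_d$.

\medskip\noindent\emph{When they equal $D$.} Since $y_+^2+(-y)_+^2=y^2$, we always have
\begin{equation}
\theta_0(z)+\theta_0(-z)=1.\label{eq:sum}
\end{equation}
If $\mu$ is symmetric, then $\theta_0\equiv1/2$ and $D_-=D=D_+$.

Conversely, suppose that $\theta_0(z)=1/2$ for all small scalars $z>0$. Since $y_+^2=(y^2+y|y|)/2$, the function
$$T(v)=E\big[(\omega+\sqrt v\gamma)\,|\omega+\sqrt v\gamma|\big]$$
vanishes for all large $v$. The heat equation gives $T'(v)=E\,\mathrm{sign}(\omega+\sqrt v\gamma)$, and hence
$$T''(v)=-(2\pi)^{-1/2}v^{-3/2}E\big[\omega e^{-\omega^2/(2v)}\big].$$
Consider the images of the finite measures $y_+\mu(dy)$ and $(-y)_+\mu(dy)$ under $y\mapsto y^2$. Their Laplace transforms agree on an interval, so the two images are equal. This says that $\mu$ is symmetric.

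An asymmetric $\mu$ therefore has, by (\ref{eq:sum}), a scalar $z$ with $z^2<1-D$ and $\theta_0(z)<1/2<\theta_0(-z)$. Padding $z$ to a squared norm slightly above $1-D$ gives a point of some $P_{k,0}$. Padding $-z$ to a squared norm slightly below $1-D$ gives a point outside it. Thus $D_-<D<D_+$.

\medskip\noindent\emph{The worst laws.} Put $s^2=1-\|z\|^2$. Jensen's inequality and (\ref{eq:sum}) give
\begin{equation}
s^2/2\le\theta_0(z)\le1-s^2/2.\label{eq:jensen}
\end{equation}
So $z\in P_{k,0}$ forces $s^2\ge\alpha_1/(1-\alpha_2/2)$. Likewise, $z\notin P_{k,0}$ forces $s^2<(\alpha_1+\alpha_2)/(1+\alpha_2/2)$.

Now let $\omega$ be a standardized Bernoulli($p$) variable, so that $-\omega\le\sqrt{p/(1-p)}$. Fix a scalar $z\in(0,1)$ and let $p\to0$. Then $\theta_0(-z)\to s^2/2$ and $\theta_0(z)\to1-s^2/2$. Both ends of (\ref{eq:jensen}) are approached, so both bounds on $s^2$ are sharp.

Together with Lemmas \ref{lem:lower} and \ref{lem:upper}, these four arguments prove our main result on constants.

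\begin{lemma}[Optimal constants]\label{lem:const}
Let $A,B$ have i.i.d.\ entries with a fixed standardized law $\mu$. Assume $a=0$, $b=0$, $\alpha_2>0$ and $D<1$. Define $D_\pm$ by (\ref{eq:Dpm}), and fix $d\ge0$.
\begin{enumerate}
\item If $d<D_-$, then $P(\xi<t)\le P(\xi_d<t)+o(1)$ uniformly in $t$ and Borel $f$. If $d>D_-$, this fails for some linear objective on the unit ball.
\item If $d>D_+$, then $P(\xi<t)\ge P(\xi_d<t)-o(1)$ uniformly in $t$ and convex Borel $f$. If $d<D_+$, this fails for some linear objective on the unit ball.
\item If $\mu$ is symmetric, then $D_-=D=D_+$. Otherwise $D_-<D<D_+$.
\item Over all standardized laws, and already over two-point laws,
$$\inf_\mu D_-=\frac{\alpha_1}{1-\alpha_2/2},\qquad\sup_\mu D_+=\frac{\alpha_1+\alpha_2}{1+\alpha_2/2}.$$
\end{enumerate}
\end{lemma}

\noindent{\bf Remark:} For convex $f$, symmetry explains the factor $1/2$ at every finite $n$. If $K$ is convex and $H^\pm$ are the closed half-spaces bounded by a hyperplane $H^0$, then
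$$1_{\{K\cap H^+\neq\emptyset\}}+1_{\{K\cap H^-\neq\emptyset\}}=1_{\{K\neq\emptyset\}}+1_{\{K\cap H^0\neq\emptyset\}}.$$
Apply this to sublevel sets, one row of $B$ at a time. For independent symmetric rows and $b=0$, the law of $\xi$ is unchanged if a fair coin either deletes each inequality or turns it into an equality. This is the classical counting step of Wendel \cite{Wen} and Cover \cite{Cov}.

\subsection{Non-homogeneous inequality constraints}

Let $\mu$ be any standardized law other than the Gaussian, and fix a scalar $z\in(0,\sqrt{1-D})$. The function $\kappa\mapsto\theta_\kappa(z)-\theta_\kappa(0)$ is real analytic on $\R$, because each term is a Gaussian convolution of a function of quadratic growth.

Suppose it vanished identically. Differentiating three times would show that $z\omega+\sqrt{1-z^2}\gamma$ has the standard normal density. Dividing characteristic functions would then make $\omega$ standard normal. Hence the zeros are isolated, and we can choose $\kappa>0$ with $\theta_\kappa(z)\neq\theta_\kappa(0)$.

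We have $z^2<1-D_\kappa<1$. If $\theta_\kappa(z)<\theta_\kappa(0)$, pad $z$ to a squared norm slightly above $1-D_\kappa$. By (\ref{eq:pad}), this gives a point of some $P_{k,\kappa}$. If $\theta_\kappa(z)>\theta_\kappa(0)$, padding to slightly below $1-D_\kappa$ gives a point outside $P_{k,\kappa}$. In either case, the compact convex set $P_{k,\kappa}$ differs from the ball of radius $\sqrt{1-D_\kappa}$. By Lemma \ref{lem:lin}, some unit vector $c$ has
$$\lim\xi(c,\kappa)\neq-\sqrt{1-D_\kappa}.$$

Dividing $x$ by $\kappa$ turns (\ref{eq:lin}) into a program with $Bx\le\one$ on a ball of radius $1/\kappa$. If $\mu$ were regular for this right-hand side, the computation of Section \ref{sec:lin} with the Gaussian $N$ would give the limit $-\sqrt{1-D_\kappa}$. So $\mu$ is not regular. The Gaussian law is regular by Lemmas \ref{lem:lower} and \ref{lem:upper}. This completes the classification.

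\begin{lemma}[Regular laws]
Let the constraint matrices have i.i.d.\ entries with a fixed standardized law $\mu$.
\begin{enumerate}
\item For the constraints $Ax=a$ alone, $\mu$ is always regular.
\item If $\alpha_2>0$ and $D<1$, then $\mu$ is regular for $Ax=0$, $Bx\le0$ if and only if it is symmetric.
\item If $\alpha_2>0$ and $D<1$, then $\mu$ is regular for $Ax=0$, $Bx\le\one$ if and only if it is Gaussian.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 was noted at the start of this section. Part 2 follows from parts 1--3 of Lemma \ref{lem:const}. Part 3 was just proved.
\end{proof}

\section{Conclusion}\label{sec:conc}

The reduction in \cite{Sto} of a random program to one with a single constraint survives for every standardized i.i.d.\ law. The Euclidean norm in that constraint has to be replaced by the root mean square violation $N(x)$. On flat vectors $N$ takes its Gaussian value to leading order, and this is the part that Lindeberg's method captures. An objective can, however, reward a few large coordinates. Equalities then see only the variance of the entries, homogeneous inequalities see their asymmetry, and non-homogeneous inequalities see their whole law.

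Our error probabilities tend to zero without a rate, whereas those of \cite{Sto} are exponentially small. We have not treated laws that vary with $n$, have infinite variance, or make the entries of a row dependent. For a given asymmetric law, we also do not know whether the extremes in (\ref{eq:Dpm}) are already attained at $k=1$.

\end{document}
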